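\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\OCO}{\mathsf{OCO}}
\newcommand{\one}{\mathbf{1}}

\title{The Optimal Price of Learning the Best Regularizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $K$ algorithms for online convex optimization, each suited to a different geometry, an expert algorithm attains the best of their regret bounds up to a factor $O(\sqrt{\ln K})$. We show that this factor is not optimal, and we find the optimal one. Suppose the best of the $K$ bounds in hindsight is $G\sqrt T$. In the worst case over domains and families of $K$ regularizers, the minimax regret is
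\[
\Theta\left(G\cdot\min\left\{\frac{T}{\sqrt{\ln T}},\ \ln K+\sqrt{\frac{T\ln K}{\ln\ln K}}\right\}\right).
\]
The upper bound holds for general black-box optimizers and needs no knowledge of $G$. Our main algorithm also preserves second-order bounds, and it runs $K^{1+o(1)}$ copies of the optimizers. For linear costs we give a second algorithm that makes one mirror step per round and has expected regret $O(G(\sqrt{T\ln K}+K))$. The earlier bound for one mirror step per round was $O(G\sqrt{KT})$.
\end{abstract}

\section{Introduction}

The regret of a first-order online method depends on how well its geometry fits the domain and the gradients. The domain is known in advance but the gradients are not, so the geometry has to be learned.

\paragraph{OCO Setting} In Online Convex Optimization (OCO), a learner picks $x_t$ from a compact convex set $\Dcal\subseteq\RR^d$ in each round $t=1,\dots,T$. An adversary picks a convex cost $f_t$, and the learner sees a subgradient $\nabla_t$ of $f_t$ at $x_t$. The regret is
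\begin{equation}\label{eq:regret}
\Rcal_T=\sum_{t=1}^Tf_t(x_t)-\min_{u\in\Dcal}\sum_{t=1}^Tf_t(u)\ \le\ \max_{u\in\Dcal}\sum_{t=1}^T\inner{\nabla_t}{x_t-u}.
\end{equation}

Masoudian et al.~\cite{source} consider $K$ optimizers with regret bounds $\Bcal_T^1,\dots,\Bcal_T^K$. Their main theorem says that Master Gradient Descent (MGD), which treats the optimizers as experts, has regret $O(\sqrt{\ln K}\min_i\Bcal_T^i)$. Their fast variant (FMGD) consults one optimizer per round and pays $\sqrt K$ in place of $\sqrt{\ln K}$.

Since $\sqrt{T\ln K}$ is optimal for $K$ experts, one might expect the first factor to be final. Optimizers are not arbitrary experts, however. Each of them competes with all of $\Dcal$, and this limits how the gradients can act on $\Dcal$ even when we do not know which optimizer is the good one. We use this observation to prove three results.
\begin{itemize}
\item The factor $\sqrt{\ln K}$ can be lowered to $\sqrt{\ln K/\ln\ln K}$, up to an additive term that does not grow with $T$ (Theorem~\ref{thm:master}). Sublinear regret is even possible with no dependence on $K$ (Theorem~\ref{thm:free}).
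\item Together these two bounds are optimal up to a universal constant for all $T,K\ge2$, already when the optimizers are instances of mirror descent (Theorem~\ref{thm:best}).
\item For mirror descent with linear costs, one mirror step per round suffices for a leading factor $\sqrt{\ln K}$ in place of $\sqrt K$ (Theorem~\ref{thm:fast}).
\end{itemize}

\subsection{Related Works}

Several methods adapt to a family of norms or algorithms. Foster et al.~\cite{foster} and Chen, Luo and Wei~\cite{chen} use multi-scale expert algorithms. Cutkosky~\cite{cutkosky} adds the iterates of parameter-free algorithms. Bhaskara et al.~\cite{bhaskara} give a randomized combiner that simulates all $K$ algorithms and loses a factor $O(\ln K)$. Recently, Gupta, Moondra and Singh~\cite{gupta} ran Hedge over $K$ mirror maps, with overhead $2\varrho\sqrt{T\ln K}$ for costs of range $\varrho$. Some of these works also adapt to the comparator or to the size of the domain, which we do not consider. For the problem studied here, the best worst-case factor we know of is $\sqrt{\ln K}$. When the symmetric convex set containing the gradients is known and the domain is symmetric, Gatmiry, Schneider and Jegelka~\cite{gatmiry} compute a regularizer that is optimal up to a constant.

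Our proofs borrow several ideas. Online learnability excludes long threshold patterns, a fact going back to Shelah (see~\cite{alon}). Assos et al.~\cite{assos} use such patterns to analyze a growing pool of past hypotheses in oracle-based online learning (see also~\cite{kozachinskiy}), and our Main Lemma is a convex, least-squares relative of that argument. We generate candidates by guessing the feedback given to a learner, as in~\cite{bendavid}, and we sparsify by Maurey's method~\cite{pisier}. The quadratic surrogate costs follow Squint and MetaGrad~\cite{squint,metagrad}. Bounds in which $\sqrt{T\ln K}$ is multiplied by an approximation error appear in work on low-rank experts~\cite{lowrank,zigzag}. There the structure is a property that the data may or may not have. Here we derive it from the guarantees of the optimizers.

\section{Preliminaries}

\subsection{Notation}
We write $[K]=\{1,\dots,K\}$ and $g_{1:t}=(g_1,\dots,g_t)$. The dual of a norm $\|\cdot\|_i$ is $\|\cdot\|_{i,*}$. The \emph{linear regret} of decisions $x_{1:\tau}$ on $g_{1:\tau}$ is $\max_{u\in\Dcal}\sum_{t\le\tau}\inner{g_t}{x_t-u}$. The letters $c,C$ denote positive universal constants that may change from line to line. Throughout, $T,K\ge2$ and
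\[
m=\max\{\ln K,16\},\qquad
\Gamma(T,K)=\min\left\{\frac{T}{\sqrt{\ln T}},\ m+\sqrt{\frac{Tm}{\ln m}}\right\}.
\]

\subsection{Problem Statement}

\textbf{Best OCO Algorithm:} We are given the horizon $T$ and optimizers $\OCO_1,\dots,\OCO_K$ on $\Dcal$. The regret bound of each one is expressed through its own norm of the gradients. We want a master algorithm whose regret is a small multiple of the least of these bounds, evaluated on the gradients that occur.

\textbf{Best Regularizer:} This is the special case in which $\OCO_i$ is mirror descent with a regularizer $\varphi_i$.

\subsection{Expert Advice}
We use the standard Hoeffding bound for Hedge.

\begin{theorem}[see {\cite[Chapter 2]{plg}}]\label{thm:hedge}
Let $\Hcal$ be a finite set of experts whose losses $\ell_t(h)$ in round $t$ lie in an interval of length $r_t$. For $\eta_0>0$, the weights $p_t(h)\propto\exp(-\eta_0\sum_{s<t}\ell_s(h))$ satisfy, for every $h\in\Hcal$,
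\[
\sum_t\big(\inner{p_t}{\ell_t}-\ell_t(h)\big)\le\frac{\ln|\Hcal|}{\eta_0}+\frac{\eta_0}{8}\sum_tr_t^2 .
\]
\end{theorem}

\subsection{Online Mirror Descent}\label{sec:omd}
Let $\varphi_i$ be continuous and $\rho_i$-strongly convex on $\Dcal$ with respect to $\|\cdot\|_i$, and differentiable at $x_0\in\Dcal$. Let
\[
B_{\varphi_i}(x,x_0)=\varphi_i(x)-\varphi_i(x_0)-\inner{\nabla\varphi_i(x_0)}{x-x_0},
\qquad D_i=\max_{x\in\Dcal}B_{\varphi_i}(x,x_0)>0 .
\]

\begin{definition}
For $\mu\ge0$, let $\Upsilon_i(S,\mu)$ be a minimizer over $x\in\Dcal$ of $\inner Sx+\mu B_{\varphi_i}(x,x_0)/D_i$, and let $\Phi_i(S,\mu)$ be the minimum value. Lazy Online Mirror Descent (OMD) plays $x_t=\Upsilon_i(\sum_{s<t}g_s,\mu)$.
\end{definition}

The next bound is standard, and Appendix~\ref{app:background} recalls its proof.

\begin{proposition}\label{prop:omd}
Let $N_i(g)=\sqrt{2D_i/\rho_i}\,\|g\|_{i,*}$ and $\beta>0$. If $\sum_tN_i(g_t)^2\le\beta^2$, then lazy OMD with $\mu=\beta/2$ has linear regret at most $\beta$.
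\end{proposition}

\section{Proposed Methods}

We first construct a short list of decision sequences, one of which predicts the losses of the comparator well. We then build a master algorithm around this list. The fast algorithm and the optimality theorem come last. All proofs are in Appendix~\ref{app:analysis}.

\subsection{Assumptions}\label{sec:assumptions}
(1) Each $\OCO_i$ is deterministic, takes a horizon $\ell\ge1$ and a budget $\beta>0$ as inputs, and always plays in $\Dcal$. The master may run several copies of it.
(2) Each $\OCO_i$ comes with a norm $N_i$ that the master can evaluate.
(3) The linear regret of $\OCO_i$ is at most $\beta$ on every sequence $g_{1:\tau}$ with $\tau\le\ell$ and $\Bcal^i(g_{1:\tau})\le\beta$. Here, for each $i$, either
\[
\Bcal^i(g_{1:\tau})=\sqrt\ell\,\max_{t\le\tau}N_i(g_t)
\qquad\text{or}\qquad
\Bcal^i(g_{1:\tau})=\Big(\sum_{t\le\tau}N_i(g_t)^2\Big)^{1/2}.
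\]

The first form covers any optimizer with a bound $aLD\sqrt\ell$ for $L$-Lipschitz costs, by taking $N_i=aD\|\cdot\|_*$. The second, called second-order, is a stronger guarantee, and lazy OMD has it by Proposition~\ref{prop:omd}. In both forms $\sum_tN_i(g_t)^2\le\Bcal^i(g_{1:\tau})^2$. Unless stated otherwise, $\ell=T$. We set
\[
\Bcal_T^i=\Bcal^i(\nabla_{1:T}),\qquad
\omega(g)=\min_{i}N_i(g),\qquad
G=\min_i\max_{t\le T}N_i(\nabla_t).
\]
Then $\min_i\Bcal_T^i\le G\sqrt T$ and $\max_t\omega(\nabla_t)\le G$. The master is given no bound on any of these quantities.

\subsection{Anchor Framework}\label{sec:framework}

\textbf{Framework Overview:} Suppose we had decisions $y_t$ for which $\sum_t\inner{g_t}{u-y_t}^2$ is smaller than its trivial bound by a factor $q$. A second-order expert algorithm centered at $y_t$ would then pay $\sqrt{\ln K/q}$ instead of $\sqrt{\ln K}$. We build online a list of sequences, called \emph{anchors}, that contains such a sequence for every $u\in\Dcal$. The size of the list depends on $q$ alone, and not on $K$, $T$ or $d$. For $q$ a small multiple of $\ln\ln K$, the list is short enough to aggregate with Hedge.

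We work at unit scale first and remove this restriction by restarts.

\begin{definition}
A sequence $g_{1:\tau}$ with $\tau\le T$ is \emph{$\kappa$-admissible} if $\min_i\Bcal^i(g_{1:\tau})\le1$ and $\omega(g_t)\le1/\kappa$ for all $t$.
\end{definition}

Fix an integer $q\ge1$ and put
\begin{equation}\label{eq:params}
J=q2^q,\qquad n=10^4(qJ)^2,\qquad \delta=2n^{-1/4}=\frac1{5\sqrt{qJ}},\qquad M=(J+1)2^{n+1}.
\end{equation}

\textbf{Nets:} Let $g_{1:\tau}$ be the past gradients. Choose $j$ to minimize $V=\sum_{s\le\tau}N_j(g_s)^2$, and define the seminorm $|x|=(\sum_{s\le\tau}\inner{g_s}{x}^2)^{1/2}$. If $V=0$, let $Q$ consist of any one point of $\Dcal$.

Otherwise, take a tuple $(s_1,\dots,s_n)$ of past rounds with nonzero gradients and a sign vector $\sigma\in\{\pm1\}^n$. Run $\OCO_j$ with horizon $n$ and budget $\sqrt n$ on the vectors $\sigma_lg_{s_l}/N_j(g_{s_l})$, $l=1,\dots,n$. Call the average of its $n$ decisions a \emph{candidate}. Each tuple thus yields at most $2^n$ candidates. The \emph{exhaustive} construction uses all tuples. The \emph{sampled} construction uses $R$ independent tuples, whose entries are drawn independently with $\Pr(s_l=s)=N_j(g_s)^2/V$. In both cases, $Q$ is a maximal subset of the candidates with pairwise $|\cdot|$-distances greater than $2\delta$.

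\begin{proposition}\label{prop:net}
Suppose $V\le1$. Then $Q$ has at most $2^{n+1}$ points. In the exhaustive construction, every $u\in\Dcal$ is within $|\cdot|$-distance $(qJ)^{-1/2}$ of $Q$. In the sampled construction, this holds for all $u$ simultaneously with probability at least $1-2^{n+1-R}$.
\end{proposition}

We use exhaustive nets except in Remark~\ref{rem:cost}.

\begin{algorithm}[h]
\floatname{algorithm}{Framework}
\caption{Anchor Framework}\label{alg:anchors}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $q\ge1$. Let $\Hcal$ be the set of arrays $h=(h_{b,l})_{b\in[J+1],\,l\in[q]}$ with entries in $[M]$.
\FOR{$t=1,2,\dots$}
\STATE Assign round $t$ to block $b=1+\lfloor J\sum_{s<t}\omega(g_s)^2\rfloor$.
\IF{$t$ is the first round of block $b$}
\STATE Build the net $Q_b$ from $g_{1:t-1}$.
\STATE List $P_b=Q_1\cup\dots\cup Q_b$, with repetitions if needed, as $P_b[1],\dots,P_b[M]$.
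\ENDIF
\STATE For each $h\in\Hcal$, output the anchor $y_t^h=\frac1q\sum_{l=1}^qP_b[h_{b,l}]$. Then receive $g_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Main Lemma]\label{lem:main}
Framework~\ref{alg:anchors} has $\ln|\Hcal|\le Cq^68^q$. If $g_{1:\tau}$ is $\kappa$-admissible with $\kappa^2\ge J$, then for every $u\in\Dcal$ there is $h\in\Hcal$ such that
\[
\sum_{t=1}^\tau\inner{g_t}{u-y_t^h}^2\le\frac{60}q .
\]
\end{lemma}

\subsection{Anchored Master Descent}\label{sec:amd}
Algorithm~\ref{alg:amd} runs one expert algorithm per anchor and combines them with Hedge.

\begin{algorithm}[h]
\caption{Core of Anchored Master Descent}\label{alg:amd}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} $q=\lfloor\frac14\log_2m\rfloor$, $\kappa=\sqrt{mq}$, $\eta=\kappa/4$, $\eta_0=\sqrt{2\ln|\Hcal|}$.
\STATE \textbf{Initialization:} For each $(h,i)\in\Hcal\times[K]$, start a copy of $\OCO_i$ with horizon $T$ and budget $2$.
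\FOR{$t=1,2,\dots$}
\STATE Get the anchors $y_t^h$ from Framework~\ref{alg:anchors} and the decisions $x_t^{h,i}$ from the copies.
\STATE Set $x_t^h=\sum_i\pi_t^h(i)x_t^{h,i}$, where $\pi_t^h(i)\propto\exp\big(-\eta\sum_{s<t}\widehat f_s^h(x_s^{h,i})\big)$.
\STATE Play $x_t=\sum_hp_t(h)x_t^h$, where $p_t(h)\propto\exp\big(-\eta_0\sum_{s<t}\inner{g_s}{x_s^h}\big)$.
\STATE Receive $g_t$ and define $\widehat f_t^h(x)=\inner{g_t}{x-y_t^h}+\eta\inner{g_t}{x-y_t^h}^2$.
\STATE Pass $\nabla\widehat f_t^h(x_t^{h,i})$ to copy $(h,i)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Restarts:} The master keeps a scale $\beta$, initially $0$, and plays any point while $\beta=0$. After round $t$ it computes
\[
\Lambda_t=\max\Big\{\min_i\Bcal^i(\nabla_{1:t}),\ \kappa\max_{s\le t}\omega(\nabla_s)\Big\}.
\]
If $\Lambda_t>\beta$, it sets $\beta=2\Lambda_t$ and starts a fresh core in the next round. Otherwise, if $\beta>0$, it passes $\nabla_t/\beta$ to the current core. We call the resulting algorithm Anchored Master Descent (AMD).

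\begin{theorem}\label{thm:master}
Under the assumptions of Section~\ref{sec:assumptions}, on every sequence of convex costs AMD ensures
\[
\Rcal_T\le C\left(\sqrt{\frac m{\ln m}}\ \min_{i\in[K]}\Bcal_T^i+m\max_{t\le T}\omega(\nabla_t)\right),
\qquad m=\max\{\ln K,16\}.
\]
\end{theorem}

For short horizons it is better to play the anchors themselves. For $T\ge16$, take $q=\lfloor\frac14\log_2T\rfloor$ and $\kappa=\sqrt T$. Set $x_t^h=y_t^h$ in Algorithm~\ref{alg:amd}, so that the copies $(h,i)$ are not needed, and use the same restart rule. For $T<16$, play any point.

\begin{theorem}\label{thm:free}
Under the same assumptions, this variant ensures $\Rcal_T\le C\,G\,T/\sqrt{\ln T}$ for every $K$.
\end{theorem}

\begin{remark}[Computation]\label{rem:cost}
AMD queries one gradient per round. It runs $K|\Hcal|=K^{1+o(1)}$ copies, since $\ln|\Hcal|=O(m^{3/4}\ln^6m)$. With exhaustive nets it is deterministic, but a net may require $T^n$ tuples. One can instead use sampled nets with $R=\lceil n+1+\log_2(T/\varepsilon)\rceil$. Since $n=O(\sqrt m\ln^4m)$, each net then takes $nR2^n=K^{o(1)}\ln(T/\varepsilon)$ optimizer updates. At most $T$ nets are built, and each fails with probability at most $\varepsilon/T$ given the past. The rest of the analysis is deterministic. Hence Theorem~\ref{thm:master} holds with probability at least $1-\varepsilon$, even against an adaptive adversary.
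\end{remark}

\begin{remark}[Other growth rates]
Suppose an optimizer has a bound $L\,b(\ell)$ with $b(\ell)/\sqrt\ell$ nondecreasing. With $N_i=b(T)T^{-1/2}\|\cdot\|_*$, Assumption (3) holds for horizons $\ell\le T$, and this is enough for the bound of Theorem~\ref{thm:master}. Indeed, the proof uses only the horizons $1,q,n,T$, and $q\le n$. If $T<n$, then by Lemma~\ref{lem:range} any play has regret at most $2\sqrt n\min_i\Bcal_T^i$, and $n=O(m/\ln m)$.
\end{remark}

\subsection{Fast Master by Elimination}
For lazy OMD, any optimizer's decision can be recovered from the sum of the gradients, as observed in~\cite{source}. We combine this with random elimination, in the spirit of~\cite{bhaskara}. Algorithm~\ref{alg:fast} does not estimate the losses of the optimizers. It only tests whether a sampled regularizer still fits the gradients.

\begin{algorithm}[h]
\caption{Fast Master by Elimination}\label{alg:fast}
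\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $\lambda=1+\ln K$, $\gamma=0$, $S=0$, $\Acal=[K]$, and $r_i=0$ for all $i$.
\FOR{$t=1,\dots,T$}
\STATE Draw $a_t$ uniformly from $\Acal$ and play $x_t=\Upsilon_{a_t}\big(S,\frac\gamma2\sqrt{T/\lambda}\big)$.
\STATE Observe $\nabla_t$. Set $S\leftarrow S+\nabla_t$ and $r_{a_t}\leftarrow\max\{r_{a_t},N_{a_t}(\nabla_t)\}$.
\STATE If $r_{a_t}>\gamma$, remove $a_t$ from $\Acal$.
\STATE If $\Acal=\emptyset$, set $\gamma\leftarrow2\min_ir_i$, then $\Acal\leftarrow\{i:r_i\le\gamma\}$ and $S\leftarrow0$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fast}
Algorithm~\ref{alg:fast} makes one mirror step and one norm evaluation per round. On every fixed sequence of linear costs it ensures
\[
\EE(\Rcal_T)\le G\left(4\sqrt{T(1+\ln K)}+10\min\{K,T\}\right).
\]
\end{theorem}

Since $\min\{K,T\}\le\sqrt{KT}$, this is never of larger order than the FMGD bound $(8\sqrt K+1)G\sqrt T$. For $T\ge K^2$ it has the order of the MGD bound.

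\subsection{Learning The Best Regularizer}
Let $L_i=\max_t\|\nabla_t\|_{i,*}$, so that $G=\min_iL_i\sqrt{2D_i/\rho_i}$. In this notation the MGD bound of~\cite{source} reads $(4\sqrt{\ln K}+1)G\sqrt T$.

\begin{theorem}\label{thm:best}
Let $T,K\ge2$.
\begin{enumerate}
\item[(a)] For every domain and every $K$ regularizers as in Section~\ref{sec:omd}, there is a deterministic algorithm that is not given $L_1,\dots,L_K$ and ensures, on all convex costs,
\[
\Rcal_T\le C\,\Gamma(T,K)\min_{i\in[K]}L_i\sqrt{2D_i/\rho_i}.
\]
\item[(b)] There are $K$ regularizers on an $\ell_1$ ball of dimension at most $K$, and a distribution over sequences of linear costs, with the following properties. Every sequence in the support has $\min_iL_i\sqrt{2D_i/\rho_i}\le1$, and every algorithm, randomized or not, has $\EE(\Rcal_T)\ge c\,\Gamma(T,K)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The rate has three regimes:
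\[
\Gamma(T,K)\asymp
\begin{cases}
T/\sqrt{\ln T}, & T\le m\sqrt{\ln m},\\
m, & m\sqrt{\ln m}\le T\le m\ln m,\\
\sqrt{Tm/\ln m}, & T\ge m\ln m.
\end{cases}
\]
The middle regime shows that the additive term in Theorem~\ref{thm:master} cannot be dropped. In all three regimes $\Gamma(T,K)\le C\sqrt{Tm}/(\ln m)^{1/4}$. So, as $K\to\infty$, the improvement over $\sqrt{T\ln K}$ is uniform in $T$.
\end{remark}

\section{Discussion and Future Work}
We have determined, up to a universal constant, the worst-case cost of not knowing which of $K$ regularizers fits the gradients. It is of strictly smaller order than the cost of choosing among $K$ experts. The gain is asymptotic in $K$ and the constants in~\eqref{eq:params} are large, so we make no claim that AMD is preferable in practice. Our comparison is with the best regret \emph{bound}. The additive guarantees of~\cite{source,gupta}, which involve the realized regret and the range of the costs, can be smaller on particular instances.

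Two questions remain. The first is whether the optimal rate can be reached with $O(K)$ optimizer updates per round. The second is whether Theorem~\ref{thm:fast} extends to nonlinear costs, where the gradient depends on the sampled regularizer and our proof does not apply.

\begin{thebibliography}{99}
\bibitem{alon} N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. In \emph{STOC}, 2019.
\bibitem{assos} A. Assos, I. Attias, Y. Dagan, C. Daskalakis, and M. Fishelson. Online learning and solving infinite games with an ERM oracle. In \emph{COLT}, 2023.
\bibitem{bcl} K. Ball, E. Carlen, and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Inventiones Mathematicae}, 115, 1994.
\bibitem{bendavid} S. Ben-David, D. P\'al, and S. Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.
\bibitem{bhaskara} A. Bhaskara, A. Cutkosky, R. Kumar, and M. Purohit. Online linear optimization with many hints. In \emph{NeurIPS}, 2020. arXiv:2010.03082.
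\bibitem{plg} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{chen} L. Chen, H. Luo, and C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. In \emph{COLT}, 2021.
\bibitem{cutkosky} A. Cutkosky. Combining online learning guarantees. In \emph{COLT}, 2019. arXiv:1902.09003.
\bibitem{foster} D. Foster, S. Kale, M. Mohri, and K. Sridharan. Parameter-free online learning via model selection. In \emph{NeurIPS}, 2017. arXiv:1801.00101.
\bibitem{zigzag} D. Foster, A. Rakhlin, and K. Sridharan. ZigZag: A new approach to adaptive online learning. In \emph{COLT}, 2017. arXiv:1704.04010.
\bibitem{gatmiry} K. Gatmiry, J. Schneider, and S. Jegelka. Computing optimal regularizers for online linear optimization. arXiv:2410.17336, 2024.
\bibitem{gupta} S. Gupta, J. Moondra, and M. Singh. Block-norm geometries for online mirror descent with sparse losses. arXiv:2602.13177, 2026.
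\bibitem{lowrank} E. Hazan, T. Koren, R. Livni, and Y. Mansour. Online learning with low rank experts. In \emph{COLT}, 2016. arXiv:1603.06352.
\bibitem{squint} W. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. In \emph{COLT}, 2015.
\bibitem{kozachinskiy} A. Kozachinskiy and T. Steifer. Simple online learning with consistent oracle. arXiv:2308.08055, 2023.
\bibitem{source} S. Masoudian, A. Arabzadeh, M. Jafari Siavoshani, M. Jalali, and A. Amouzad. Adaptive online learning for gradient-based optimizers. arXiv:1906.00290, 2019.
\bibitem{pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem{metagrad} T. van Erven and W. Koolen. MetaGrad: Multiple learning rates in online learning. In \emph{NeurIPS}, 2016.
\end{thebibliography}

\appendix

\section{Background}\label{app:background}

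\subsection{Mirror Descent}
Let $x=\Upsilon_i(S,\mu)$ and $x'=\Upsilon_i(S+g,\mu)$. By strong convexity and the optimality of $x$,
\[
\Phi_i(S+g,\mu)\ge\Phi_i(S,\mu)+\frac{\mu\rho_i}{2D_i}\|x-x'\|_i^2+\inner g{x'}.
\]
Rearranging gives
\begin{equation}\label{eq:step}
\inner gx-\Phi_i(S+g,\mu)+\Phi_i(S,\mu)\le\inner g{x-x'}-\frac{\mu\rho_i}{2D_i}\|x-x'\|_i^2 .
\end{equation}
For $\mu>0$, the right side is at most $D_i\|g\|_{i,*}^2/(2\mu\rho_i)=N_i(g)^2/(4\mu)$. Since $0\le B_{\varphi_i}(\cdot,x_0)\le D_i$, we also have
\begin{equation}\label{eq:sandwich}
\Phi_i(0,\mu)=0,\qquad 0\le\Phi_i(S,\mu)-\min_{u\in\Dcal}\inner Su\le\mu .
\end{equation}
Summing~\eqref{eq:step} over the rounds bounds the linear regret by $\mu+\sum_tN_i(g_t)^2/(4\mu)$. This proves Proposition~\ref{prop:omd}.

\subsection{Standard Inequalities}
We use the following three facts.
\begin{itemize}
\item $e^{-z-z^2}\le1-z$ for $|z|\le1/2$ \cite[Chapter 2]{plg}.
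\item $\EE|\sigma_1+\dots+\sigma_s|\ge\sqrt{s/2}$ for independent uniform signs (Khintchine's inequality, see \cite[Appendix A]{plg}).
\item For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ \cite{bcl}.
\end{itemize}

\section{Analysis}\label{app:analysis}

\subsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:range}
For all $g\in\RR^d$ and $x,y\in\Dcal$, we have $|\inner g{x-y}|\le2\omega(g)$.
\end{lemma}
\begin{proof}
Fix $i$ and $g\neq0$. Let $z$ be the first decision of $\OCO_i$ with horizon $1$ and budget $1$. Its guarantee on the inputs $\pm g/N_i(g)$ gives $|\inner g{z-u}|\le N_i(g)$ for every $u\in\Dcal$. Apply this with $u=x$ and $u=y$, and minimize over $i$.
\end{proof}

\begin{lemma}[Thresholds]\label{lem:threshold}
Let $u,w_1,\dots,w_{2^q}\in\Dcal$, and let $\zeta_1,\dots,\zeta_{2^q}$ satisfy $N_i(\zeta_k)\le1$ for a common index $i$. Suppose that
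\[
\inner{\zeta_k}{w_l-u}\ge a\quad\text{for } l\le k,\qquad
\inner{\zeta_k}{w_l-u}\le a'\quad\text{for } l>k.
\]
Then $a-a'\le2/\sqrt q$.
\end{lemma}
\begin{proof}
We run a binary search against $\OCO_i$ with horizon $q$ and budget $\sqrt q$. Keep an interval of indices, initially $[2^q]$. In each round, let $k$ be the last index of its lower half, and let $x$ be the optimizer's decision. If $\inner{\zeta_k}{x-u}\ge(a+a')/2$, send $\zeta_k$ and keep the upper half. Otherwise send $-\zeta_k$ and keep the lower half.

In either case, the regret of this round against $w_l$ is at least $(a-a')/2$ for every index $l$ that is kept. One index survives all $q$ rounds, so $q(a-a')/2\le\sqrt q$.
\end{proof}

\begin{lemma}[Restarts]\label{lem:restart}
Let $\kappa\ge1$, and suppose a core algorithm has linear regret at most $R_0\ge0$ on every $\kappa$-admissible sequence. With the restarts of Section~\ref{sec:amd}, it ensures $\Rcal_T\le4(R_0+1)\Lambda_T$.
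\end{lemma}
\begin{proof}
The sequence $\Lambda_t$ is nondecreasing. Each restart more than doubles $\beta$, and $\beta\le2\Lambda_T$ always. So the values taken by $\beta$ sum to at most $4\Lambda_T$.

A core with scale $\beta$ receives $\nabla_t/\beta$ only while $\Lambda_t\le\beta$. Each $\Bcal^i$ is homogeneous and does not increase on passing to a subsequence. Hence the input of this core is $\kappa$-admissible, and these rounds contribute at most $R_0\beta$ to the linear regret.

By Lemma~\ref{lem:range}, a round that triggers a restart contributes at most $2\omega(\nabla_t)\le2\Lambda_t$, which is the new value of $\beta$. All other rounds have $\Lambda_t=0$, hence $\nabla_t=0$. Sum these contributions and use~\eqref{eq:regret}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:net}}
\begin{proof}
If $V=0$, the seminorm vanishes and there is nothing to prove. Let $V>0$ and write $\hat g_s=g_s/N_j(g_s)$. For a random index $s$ with the sampling distribution,
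\[
|x|^2=V\,\EE_s\inner{\hat g_s}x^2\le\EE_s\inner{\hat g_s}x^2 .
\]

Fix $u\in\Dcal$ and draw one random tuple. Consider the run in which the signs are chosen recursively so that $\sigma_l\inner{\hat g_{s_l}}{z_l-u}\ge0$, where $z_l$ is the $l$-th decision of $\OCO_j$. By Lemma~\ref{lem:range} and the regret guarantee,
\[
\sum_{l=1}^n\inner{\hat g_{s_l}}{z_l-u}^2\le2\sum_{l=1}^n\inner{\sigma_l\hat g_{s_l}}{z_l-u}\le2\sqrt n .
\]
The decision $z_l$ depends only on $s_1,\dots,s_{l-1}$. So the candidate $\bar z=\frac1n\sum_lz_l$ satisfies
\[
\EE|\bar z-u|^2\le\frac1n\sum_l\EE|z_l-u|^2\le\frac2{\sqrt n}=\frac{\delta^2}2 .
\]
Markov's inequality now gives the following statement.
\begin{quote}
$(*)$ For each $u\in\Dcal$, with probability at least $1/2$ a random tuple yields a candidate within distance $\delta$ of $u$.
\end{quote}

Let $U\subseteq\Dcal$ be a finite set with pairwise distances greater than $2\delta$. By $(*)$, some tuple has candidates within $\delta$ of at least half the points of $U$. Each of its at most $2^n$ candidates is within $\delta$ of at most one point of $U$. Hence $U$ has at most $2^{n+1}$ points. This applies in particular to $Q$.

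Now fix a maximal such set $U$. By $(*)$, every point of $U$ is within $\delta$ of a candidate of the exhaustive construction. For the sampled construction, a union bound gives the same conclusion with probability at least $1-2^{n+1-R}$. By maximality, every point of $\Dcal$ is within $2\delta$ of $U$, and every candidate is within $2\delta$ of $Q$. So every point of $\Dcal$ is within $5\delta=(qJ)^{-1/2}$ of $Q$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}}
\begin{proof}
By~\eqref{eq:params}, $\ln|\Hcal|=q(J+1)\ln M\le C(qJ)^3=Cq^68^q$.

Fix $u$, and fix $i$ with $\sum_tN_i(g_t)^2\le1$. Write $\omega_t=\omega(g_t)$ and let $I_b$ be the set of rounds in block $b$. We have $\sum_t\omega_t^2\le1$ and $\omega_t^2\le1/J$. So the blocks are numbered consecutively, there are at most $J+1$ of them, and
\begin{equation}\label{eq:mass}
\sum_{t\in I_b}\omega_t^2\le\frac2J .
\end{equation}
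Proposition~\ref{prop:net} applies to every prefix of the sequence. In particular, each pool $P_b$ has at most $M$ points.

Define the semi-inner product $\inner xy_b=\sum_{t\in I_b}\inner{g_t}x\inner{g_t}y$, with seminorm $|\cdot|_b$. Let $y_b^*$ minimize $|y-u|_b$ over the convex hull of $P_b$, and put
\[
a_b=|y_b^*-u|_b,\qquad s_b=\Big(\frac1J+\sum_{t\in I_b}N_i(g_t)^2\Big)^{1/2}.
\]
Then $\sum_bs_b^2\le3$. Call block $b$ \emph{bad} if $a_b>4s_b/\sqrt q$.

\emph{Step 1: fewer than $2^q$ blocks are bad.} For a bad block $b$, define
\[
\zeta_b=\frac1{a_bs_b}\sum_{t\in I_b}\inner{g_t}{y_b^*-u}\,g_t,
\qquad\text{so that}\qquad
\inner{\zeta_b}x=\frac{\inner{y_b^*-u}x_b}{a_bs_b}.
\]
The triangle and Cauchy--Schwarz inequalities give $N_i(\zeta_b)\le1$.

For each block $e$, Proposition~\ref{prop:net} provides $w_e\in Q_e$ with $\sum_{b<e}|w_e-u|_b^2\le1/(qJ)$. If $e\le b$, then $w_e\in P_b$, and the optimality of $y_b^*$ gives $\inner{y_b^*-u}{w_e-y_b^*}_b\ge0$. Hence
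\[
\inner{\zeta_b}{w_e-u}\ge\frac{a_b}{s_b}>\frac4{\sqrt q}\qquad(e\le b).
\]
If $e>b$, then Cauchy--Schwarz and $s_b\ge J^{-1/2}$ give
\[
\inner{\zeta_b}{w_e-u}\le\frac{|w_e-u|_b}{s_b}\le\frac1{\sqrt q}\qquad(e>b).
\]
Suppose there were $2^q$ bad blocks. Their vectors $\zeta_b$ and points $w_b$, taken in increasing order of $b$, would satisfy the hypotheses of Lemma~\ref{lem:threshold} with $a-a'=3/\sqrt q$. This is a contradiction.

\emph{Step 2: distance to the convex hulls.} By Lemma~\ref{lem:range} and~\eqref{eq:mass}, every block has $a_b^2\le8/J$. Treating bad blocks and the others separately,
\[
\sum_ba_b^2\le2^q\cdot\frac8J+\frac{16}q\sum_bs_b^2\le\frac{56}q .
\]

\emph{Step 3: sparsification.} Write $y_b^*$ as the mean of a random point $w\in P_b$, and let $\bar y_b$ be the average of $q$ independent copies of $w$. By Lemma~\ref{lem:range},
\[
\EE|\bar y_b-u|_b^2=a_b^2+\frac1q\,\EE|w-y_b^*|_b^2\le a_b^2+\frac4q\sum_{t\in I_b}\omega_t^2 .
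\]
For each block, choose an outcome that meets this bound, and let $h_{b,1},\dots,h_{b,q}$ be the positions of its $q$ points in the list $P_b$. Fill any unused rows of $h$ arbitrarily. Then $\sum_t\inner{g_t}{u-y_t^h}^2\le56/q+4/q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:master}}
\begin{proof}
Our choice of $q$ satisfies $q\ge1$, $16^q\le m$ and $q\ge\frac18\log_2m$. In particular $\kappa^2=mq\ge J$. Consider the core on a $\kappa$-admissible sequence $g_{1:\tau}$. Fix $u\in\Dcal$, an index $i$ with $\Bcal^i(g_{1:\tau})\le1$, and the array $h$ that Lemma~\ref{lem:main} gives for $u$.

\emph{The inner weights.} Let $z_t^j=\inner{g_t}{x_t^{h,j}-y_t^h}$. By Lemma~\ref{lem:range}, $|\eta z_t^j|\le2\eta/\kappa=1/2$. Put $W_t=\sum_j\exp(-\eta\sum_{s<t}\widehat f_s^h(x_s^{h,j}))$. Then
\[
\frac{W_{t+1}}{W_t}=\sum_j\pi_t^h(j)\,e^{-\eta z_t^j-(\eta z_t^j)^2}\le1-\eta\sum_j\pi_t^h(j)z_t^j\le\exp\big(-\eta\inner{g_t}{x_t^h-y_t^h}\big).
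\]
Since $W_1=K$ and $W_{\tau+1}$ is at least its $i$-th term,
\begin{equation}\label{eq:inner}
\sum_t\inner{g_t}{x_t^h-y_t^h}\le\frac{\ln K}\eta+\sum_t\widehat f_t^h(x_t^{h,i}).
\end{equation}

\emph{The good copy.} Copy $(h,i)$ receives the vectors $(1+2\eta z_t^i)g_t$, and the scalar factors lie in $[0,2]$. Its input therefore respects the budget $2$. As $\widehat f_t^h$ is convex,
\begin{equation}\label{eq:copy}
\sum_t\widehat f_t^h(x_t^{h,i})\le2+\sum_t\widehat f_t^h(u)\le2+\sum_t\inner{g_t}{u-y_t^h}+\frac{60\eta}q .
\end{equation}
Combining~\eqref{eq:inner} and~\eqref{eq:copy} with $\eta=\sqrt{mq}/4$ gives
\[
\sum_t\inner{g_t}{x_t^h-u}\le2+19\sqrt{m/q}.
\]

\emph{The outer weights.} In round $t$, the losses $\inner{g_t}{x_t^{h'}}$, $h'\in\Hcal$, lie in an interval of length $2\omega(g_t)$, and $\sum_t\omega(g_t)^2\le1$. By Theorem~\ref{thm:hedge} and Lemma~\ref{lem:main},
\begin{equation}\label{eq:outer}
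\sum_t\inner{g_t}{x_t-x_t^h}\le\sqrt{2\ln|\Hcal|}\le C\sqrt{q^68^q}\le C\sqrt{16^q/q}.
\end{equation}

Since $16^q\le m$, the core has linear regret at most $C\sqrt{m/q}$. Lemma~\ref{lem:restart} then yields
\[
\Rcal_T\le C\sqrt{\frac mq}\,\max\Big\{\min_i\Bcal_T^i,\ \sqrt{mq}\,\max_t\omega(\nabla_t)\Big\},
\]
and $q\ge\frac18\log_2m$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}
\begin{proof}
For $T<16$, use the bound $\Rcal_T\le2GT$ from Lemma~\ref{lem:range}. Otherwise $\kappa^2=T\ge16^q\ge J$. On a $\kappa$-admissible sequence, Lemma~\ref{lem:main} and Cauchy--Schwarz give, for each $u$, an array $h$ with
\[
\sum_t\inner{g_t}{y_t^h-u}\le\sqrt{60T/q}.
\]
Inequality~\eqref{eq:outer} holds with $x_t^h=y_t^h$, so the core has linear regret at most $C\sqrt{T/q}$. Finally, $\Lambda_T\le G\sqrt T$ and $q\ge\frac18\log_2T$. Apply Lemma~\ref{lem:restart}.
\end{proof}

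\subsection{Proof of Theorem~\ref{thm:fast}}
\begin{proof}
Call a maximal run of rounds with the same $\gamma$ an \emph{epoch}. At the start of every round, $\Acal=\{i:r_i\le\gamma\}\ne\emptyset$. When $\Acal$ becomes empty we have $\gamma<\min_ir_i\le G$. So $\gamma$ more than doubles and stays at most $2G$, and its values sum to at most $4G$.

Let $\Acal_t$ be the active set at the start of round $t$. Let $x_t^j$ be the point that would be played if $a_t=j$, and let $\bar x_t$ be the average of $x_t^j$ over $j\in\Acal_t$. Let $\nu_t$ be the fraction of $j\in\Acal_t$ with $N_j(\nabla_t)>\gamma$, and write $\omega_t=\omega(\nabla_t)$.

\emph{One epoch.} Put $\mu=\frac\gamma2\sqrt{T/\lambda}$, and let $S_t$ be the sum of the epoch's gradients before round $t$. By~\eqref{eq:step} and Lemma~\ref{lem:range},
\[
\inner{\nabla_t}{x_t^j}\le\Phi_j(S_t+\nabla_t,\mu)-\Phi_j(S_t,\mu)+\frac\gamma2\sqrt{\frac\lambda T}+2\omega_t\one\{N_j(\nabla_t)>\gamma\}.
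\]
This also holds for $\gamma=0$, since then $N_j(\nabla_t)\le\gamma$ forces $\nabla_t=0$.

Average this inequality over $j\in\Acal_t$ and sum over the epoch. The averaged potentials telescope except when an index is removed. By~\eqref{eq:sandwich}, the potentials at a given $S$ lie in an interval of length $\mu$. So removing one of $k\ge2$ active indices changes their average by at most $\mu/k$. The initial average is $0$, and the final one exceeds $\min_u\sum_t\inner{\nabla_t}u$ by at most $\mu$. Since $\sum_{k=1}^K1/k\le\lambda$, the linear regret of the points $\bar x_t$ in the epoch is at most
\[
\mu\lambda+\frac\gamma2\sqrt{T\lambda}+2\sum_t\omega_t\nu_t=\gamma\sqrt{T\lambda}+2\sum_t\omega_t\nu_t .
\]

\emph{All epochs.} The costs are linear and fixed. Given the past, $\inner{\nabla_t}{x_t}$ therefore has mean $\inner{\nabla_t}{\bar x_t}$, and a removal occurs with probability $\nu_t$. Hence
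\[
\EE(\Rcal_T)\le4G\sqrt{T\lambda}+2\,\EE\sum_{t=1}^T\omega_t\one\{a_t\text{ is removed in round }t\}.
\]
Fix $j$. Suppose $j$ is removed in round $t$ and is next readmitted in an epoch with threshold $\gamma'$. Then $\omega_t\le N_j(\nabla_t)\le\gamma'$. Different removals of $j$ lead to different such epochs, so these removals contribute at most $4G$ in total. A final removal without readmission contributes at most $G$. The last sum is thus at most $5KG$, and
\[
\EE(\Rcal_T)\le4G\sqrt{T\lambda}+10KG .
\]
If $T<K$, use $\Rcal_T\le2GT$ instead.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:best}}
\begin{proof}[Proof of (a)]
By Proposition~\ref{prop:omd}, the assumptions of Section~\ref{sec:assumptions} hold. Theorem~\ref{thm:master} gives regret at most $CG(m+\sqrt{Tm/\ln m})$, and Theorem~\ref{thm:free} gives at most $CGT/\sqrt{\ln T}$. Run the algorithm with the smaller bound. This choice depends only on $T$ and $K$.
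\end{proof}

\begin{proof}[Proof of (b)]
Put
\[
k=\min\{\lfloor\log_2K\rfloor,T\},\qquad\theta=\frac1{\sqrt{\log_2(k+1)}}\in(0,1],\qquad p=1+\theta^2 .
\]
Index the coordinates of $\RR^{2^k}$ by the leaves of a complete binary tree of depth $k$, and let $\Dcal$ be the unit $\ell_1$ ball. For a node $v$, let $\one_v$ be the indicator vector of the leaves in the subtree rooted at $v$.

\emph{The regularizers.} Each leaf $i$ partitions the leaves into $k+1$ \emph{cells}: the singleton $\{i\}$, and the $k$ subtrees that hang off the path from the root to $i$. Let $A_ix\in\RR^{k+1}$ list the sums of $x$ over these cells. Define
\[
\varphi_i(x)=\tfrac12\big(\|A_ix\|_p^2+\|A_ix\|_2^2+\|x\|_2^2\big),\qquad
\|x\|_i^2=\theta^2\|A_ix\|_p^2+\|A_ix\|_2^2+\|x\|_2^2 .
\]
Repeat regularizers if needed to obtain exactly $K$ of them.

The function $\varphi_i$ is $1$-strongly convex with respect to $\|\cdot\|_i$. Take $x_0=0$. Since $\|A_ix\|_1\le\|x\|_1$, we have $D_i=3/2$, attained at the vertices of $\Dcal$. So $N_i=\sqrt3\,\|\cdot\|_{i,*}$. The exponent dual to $p$ is $p'=1+\log_2(k+1)$, which gives $\|z\|_{p'}\le2\|z\|_\infty$ on $\RR^{k+1}$. By H\"older's inequality,
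\[
N_i(A_i^\top z)\le\sqrt3\,\min\big\{2\|z\|_\infty/\theta,\ \|z\|_2\big\}.
\]
We use two consequences.
\begin{enumerate}
\item[(i)] If $g$ is constant on each cell of $i$ and $\|g\|_\infty\le\theta$, then $N_i(g)\le2\sqrt3$.
\item[(ii)] If $g$ is the indicator of one cell of $i$, then $N_i(g)\le\sqrt3$.
\end{enumerate}

We now describe two distributions of linear costs $f_t=\inner{g_t}\cdot$. Each walks down the tree from the root and ignores the learner. In each, $\EE(g_t\mid g_{1:t-1})=0$, so every learner has expected total cost zero.

\emph{First distribution.} Use $k$ phases of $s=\lfloor T/k\rfloor\ge T/(2k)$ rounds, followed by zero costs. In a phase at a node with children $v_0,v_1$, set
\[
g_t=\theta\sigma_t(\one_{v_0}-\one_{v_1}),
\]
where the $\sigma_t$ are independent uniform signs. At the end of the phase, move to $v_0$ if the signs of the phase have a negative sum, and to $v_1$ otherwise.

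Let $i$ be the final leaf. Every $g_t$ is constant on the cells of $i$, so $N_i(g_t)\le2\sqrt3$ by (i). In each phase the unit vector $e_i\in\Dcal$ has cost $-\theta|\sum_t\sigma_t|$. By Khintchine's inequality,
\[
\EE(\Rcal_T)\ge\theta k\sqrt{s/2}\ge\tfrac12\theta\sqrt{kT}.
\]

\emph{Second distribution.} Let $\xi_1,\dots,\xi_T$ be independent Bernoulli variables with mean $\theta$. If the current node $v$ is a leaf, set $g_t=0$. Otherwise choose a child $v'$ of $v$ uniformly and independently, and set
\[
g_t=2\xi_t\one_{v'}-\theta\one_v .
\]
If $\xi_t=1$, move to the other child of $v$. The conditional mean of $g_t$ is $2\theta\cdot\frac12\one_v-\theta\one_v=0$.

Let $i$ be any leaf in the subtree of the final node. Each $\one_v$ that occurs is constant on the cells of $i$. Whenever $\xi_t=1$, the vector $\one_{v'}$ is the indicator of a cell of $i$. By (i) and (ii), $N_i(g_t)\le4\sqrt3<7$.

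The total cost of $e_i$ is $-\theta\tau$, where $\tau$ is the number of rounds begun at internal nodes. The number of moves is $\min\{k,Z\}$ with $Z=\sum_t\xi_t$, and its expectation equals $\theta\,\EE\tau$. Using $\min\{k,Z\}\ge k(1-(1-1/k)^Z)$, we get
\[
\EE(\Rcal_T)\ge\EE\min\{k,Z\}\ge k\big(1-(1-\theta/k)^T\big)\ge k\big(1-e^{-\theta T/k}\big)\ge\tfrac12\min\{k,\theta T\}.
\]

\emph{Conclusion.} Divide all costs by $7$, so that $G\le1$ on every sequence. Choose the distribution with the larger lower bound. Every algorithm then has
\[
\EE(\Rcal_T)\ge\tfrac1{14}\max\big\{\theta\sqrt{kT},\ \min\{k,\theta T\}\big\}\ge\tfrac1{28}\min\big\{k+\theta\sqrt{kT},\ \theta T\big\}.
\]
Since $k\le T$, we have $\theta T\ge cT/\sqrt{\ln T}$. If $k=T$, the last minimum equals $\theta T$. Otherwise $k=\lfloor\log_2K\rfloor$ is within constant factors of $m$, and so $k+\theta\sqrt{kT}\ge c\,(m+\sqrt{Tm/\ln m})$. In both cases $\EE(\Rcal_T)\ge c\,\Gamma(T,K)$.
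\end{proof}

\end{document}
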